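# Sets of Minimum Points Constrained by Pfaff Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sets occur as the set of minimum points of a real polynomial constrained by pointwise independent polynomial Pfaff inequalities. The answer depends on the selector of curves:

- for all $C^1$ curves, the constraints reduce to finitely many inequalities on points, and the set is semialgebraic;
- for regular $C^1$ curves, the set is $F_\sigma$, and every $F_\sigma$ subset of a line occurs;
- for regular $C^2$ curves, the set is coanalytic, and every coanalytic subset of a line occurs.

The examples use a linear function and two inequalities, in a space of sufficiently large dimension. In the third case the set can be non-Borel even when all coefficients are rational.

**Mathematics Subject Classification 2020:** 90C30, 58A17, 03E15, 14P10

**Key words:** Pfaff inequalities, selector of curves, nonholonomic programming, coanalytic sets

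## 1 Minimum sets attached to selectors of curves

Let $D\subset\mathbf R^n$ be open, let $f:D\to\mathbf R$ be a function, and let $\omega^1,\dots,\omega^p$ be $C^1$ Pfaff forms. Throughout the paper these forms are linearly independent at every point. Their *primitives* along a $C^1$ curve $\alpha:[0,\varepsilon)\to D$ are
$$g^i(s)=\int_0^s\big(\omega^i(\alpha(\tau)),\alpha'(\tau)\big)\,d\tau .$$
Following Udrişte, Dogaru, Ferrara and Ţevy [11], the inequalities $\omega^i\ge0$ select the curves whose primitives are nonnegative for all small $s$. We call these curves *admissible*.

**1.1. Definition.** Let $\Gamma_0(x)$ be the set of all admissible $C^1$ curves with $\alpha(0)=x$. For $1\le k<\infty$, let $\Gamma_k(x)$ consist of those which are of class $C^k$ and *regular*, that is, $\alpha'(0)\ne0$. The *minimum set* $M_k$ is the set of all $x\in D$ such that every $\alpha\in\Gamma_k(x)$ satisfies $f(\alpha(s))\ge f(x)$ on some interval $[0,\varepsilon_\alpha)$.

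Thus $M_0\subset M_1\subset M_2\subset\cdots$. The first three selectors all appear in [11]: arbitrary $C^1$ curves in the saddle point theory, regular $C^1$ curves in the multiplier rule, and regular $C^2$ curves in the second order sufficient condition. Multipliers and duality were developed further in [12], [13]. To our knowledge, the possible shapes of the sets $M_k$ have not been studied.

For a classical polynomial program, the local minimum points form a semialgebraic set and the local minimum values form a finite set. See Fernando [3, Lemma 1.7], who also treats subanalytic data. We ask what remains of this under Pfaff inequalities.

Call the problem *polynomial* if $D=\mathbf R^n$ and $f$ and the coefficients of the forms are real polynomials. A *Souslin set* is a continuous image of a Borel subset of a Polish space, and a *coanalytic set* is the complement of a Souslin set [5].

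**1.2. Theorem.** *a) For every polynomial problem, $M_0$ is semialgebraic, $M_1$ is $F_\sigma$, and $M_k$ is coanalytic for $k\ge2$.*

*b) Let $p\ge2$ and $K\ge1$ be integers. Let $A_1\subset\dots\subset A_K$ be coanalytic subsets of $\mathbf R^{p-1}$, with $A_1$ of type $F_\sigma$. Then, for some $n$, there is a polynomial problem on $\mathbf R^n$ with $p$ Pfaff inequalities, whose function $f$ is the last coordinate, such that*
$$M_k=\{0\}\times A_k,\qquad k=1,\dots,K.$$

Part a) is proved in §2 and §3, and part b), the main result, in §4 and §5.

**Remark.** The construction uses the Davis–Putnam–Robinson–Matiyasevich theorem [6]. Transferring Diophantine equations to analysis through approximate integers is an idea of Richardson [8]; for related results on differential equations see [2]. Section 5 is inspired by the non-Borel sets of accessible points of closed sets studied by Urysohn [10] and Nikodym [7]. The difficulty here is to make as few as two polynomial forms play the role of an arbitrary closed set.

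## 2 Minimum along all $C^1$ curves

In this section $D$ is connected and the forms are real analytic. Write $\omega=(\omega^1,\dots,\omega^p)$ and
$$\Lambda=\{\lambda\in\mathbf R^p\mid d(\lambda\cdot\omega)=0\},\qquad \Lambda_+=\Lambda\cap\mathbf R^p_+ .$$
The cone $\Lambda_+$ has finitely many generators $\lambda^1,\dots,\lambda^l$. Given $x_0\in D$ and $\lambda\in\Lambda$, let $\phi_\lambda$ be the local primitive of $\lambda\cdot\omega$ which vanishes at $x_0$.

The following lemma is an abelian case of the classical Chow–Rashevskii argument.

**2.1. Lemma.** *Let $y\in D$ and $\eta>0$. The integrals of $\omega$ over polygonal loops at $y$ of length less than $\eta$ cover a neighbourhood of $0$ in $\Lambda^\perp$.*

**Proof.** We may assume that the ball of radius $\eta$ about $y$ lies in $D$. For a polygonal loop $\gamma$ at $y$ of length less than $\eta/(2p)$, let $h_\gamma(\theta)\in\Lambda^\perp$ be the integral of $\omega$ over $y+\theta(\gamma-y)$, where $0\le\theta\le1$.

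Suppose $\lambda$ is orthogonal to all the vectors $h_\gamma'(\theta)$, $0<\theta<1$. Then $\lambda\cdot\omega$ has integral zero over all small triangles with vertex $y$. It is therefore exact near $y$, and $\lambda\in\Lambda$ by analyticity.

Hence some vectors $h'_{\gamma_j}(\theta_j)$ form a basis of $\Lambda^\perp$. By the inverse function theorem, the sums $\sum_j(h_{\gamma_j}(\tau_j)-h_{\gamma_j}(\theta_j))$, with $\tau_j$ near $\theta_j$, cover a neighbourhood of $0$. Each sum is the integral over a product of at most $2p$ of our loops. ∎

We shall *concatenate* piecewise smooth loops $\gamma_j$ at $x_0$, of lengths at most $4^{-j}$, as follows. The loop $\gamma_j$ is traversed during $[2^{-j-1},2^{-j}]$ with speed $O(2^{-j})$, stopping at its ends and corners. This gives a $C^1$ curve starting at $x_0$.

**2.2. Theorem.** *For real analytic forms and any function $f$, we have $x_0\in M_0$ iff $x_0$ is a local minimum point of $f$ on the set $\{\phi_{\lambda^1}\ge0,\dots,\phi_{\lambda^l}\ge0\}$. In particular, $M_0$ is semialgebraic for a polynomial problem.*

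**Proof.** Admissible curves stay initially in this set, since $\phi_\lambda(\alpha(s))=\sum_i\lambda_ig^i(s)$. This proves sufficiency.

For necessity, choose a smooth vector field $X$ near $x_0$ with $\omega^i(X)=1$ for all $i$, and fix a small $R>0$. Let $x$ be a point of the set close to $x_0$. Follow the flow of $X$ from $x_0$ to $e^{RX}x_0$, then the segment to $e^{RX}x$, and then the reversed flow to $x$. The integral $V(x)$ of $\omega$ along this path tends to $0$ as $x\to x_0$.

For $\lambda\in\Lambda_+$ we have $\lambda\cdot V(x)=\phi_\lambda(x)\ge0$. By the Farkas Lemma, $V(x)$ belongs to the finitely generated cone $\mathbf R^p_++\Lambda^\perp$. Writing it as a nonnegative combination of linearly independent generators, we find $h\in\Lambda^\perp$ with
$$V(x)+h\in\mathbf R_+^p,\qquad |h|\le C|V(x)|.$$

For $x$ close enough to $x_0$, Lemma 2.1 lets us insert at $e^{RX}x_0$ a loop with integral $h$ and length at most $R$, along which the primitives change by at most $R/2$. The primitives are then nonnegative up to the last leg, on which they decrease to $V(x)+h$. So $x$ is reached by a path of length $O(R)$ with nonnegative primitives. Retracing it gives a loop with nonnegative primitives and integral zero.

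If the set contains points with $f(x)<f(x_0)$ arbitrarily near $x_0$, we concatenate such loops, with $R\to0$, and obtain $x_0\notin M_0$. The last assertion follows from the Tarski–Seidenberg theorem [1]. ∎

**Remark.** Suppose that condition a) in the definition of a saddle point [11, Definition 3.2] is imposed on all $C^1$ curves. Then, for real analytic forms, the multiplier $\lambda$ must belong to $\Lambda_+$. Otherwise Lemma 2.1 gives arbitrarily short loops with $\oint\lambda\cdot\omega>0$, and their concatenation violates the condition.

## 3 Minimum along regular curves

**3.1. Theorem.** *If $f$ is continuous, then $M_1$ is $F_\sigma$, and $M_k$ is coanalytic for every $k\ge1$.*

**Proof.** Consider the curves $\alpha\in C^k([0,1],\mathbf R^n)$ with image in $D$, with $\alpha'(0)\neq0$ and nonnegative primitives, such that $f(\alpha(s))<f(\alpha(0))$ for arbitrarily small rational $s$. They form a Borel set, whose image under $\alpha\mapsto\alpha(0)$ is $D\setminus M_k$. So $M_k$ is coanalytic.

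For $k=1$ it suffices to work in a compact ball $Q\subset D$ near which the forms extend to a $C^1$ coframe $\omega^1,\dots,\omega^n$. Let $X_1,\dots,X_n$ be the dual frame. For a Lipschitz map $u$ with $u(0)=0$, let $\alpha_{x,u}$ solve
$$\alpha'=\sum_iu_i'X_i(\alpha),\qquad\alpha(0)=x.$$
For $|u'|\le2$ and $x\in Q$, this curve exists on a fixed interval. By Gronwall's inequality it depends continuously on $x$ and on $u'\in L^1$. For $u\in C^1$, it is admissible iff $u$ stays initially in the convex cone $\mathcal C=\mathbf R^p_+\times\mathbf R^{n-p}$.

For large $j$, let $Q_j$ be the set of all $x\in Q$ such that $f(\alpha_{x,u}(T))\ge f(x)$ whenever $T\le1/j$, $u\in C^1([0,T],\mathcal C)$, $u(0)=0$, and $|u'-v|\le1/j$ for some unit vector $v\in\mathcal C$. Each $Q_j$ is closed. It is contained in $M_1$, because a regular curve can be rescaled so that $|u'(0)|=1$. It remains to show that a point $x\in Q$ lying in no $Q_j$ is not in $M_1$.

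Choose $T_j,u_j,v_j$ violating the definition of $Q_j$. Along a subsequence, $v_j\to v$ and $\delta_j=\sup|u_j'-v|\to0$. Put $\beta_j(s)=u_j(s)-sv$ on $[0,T_j]$, and extend $\beta_j$ as a constant. Then $sv+\beta_j(s)\in\mathcal C$ for all $s\geq0$.

Multiply $\beta_j$ by the piecewise linear function which equals $1$ on $[2\eta,T_j]$ and $0$ outside $[\eta,2T_j]$. Then convolve with a narrow, even, nonnegative mollifier. By convexity, the new function $\beta_j$ still satisfies $sv+\beta_j(s)\in\mathcal C$. It is smooth, has compact support in $(0,3T_j)$, and satisfies $|\beta_j'|\le3\delta_j$. If $\eta$ and the width of the mollifier are small, then still
$$f(\alpha_{x,\,sv+\beta_j}(T_j))<f(x).$$

Since $\|\beta_j'\|_{L^1}\to0$, we can choose a subsequence with disjoint supports, so sparse that each of these inequalities survives the addition of all later terms. Then $u=sv+\sum_j\beta_j$ is $C^1$, takes values in $\mathcal C$, and has $u'(0)=v$. The curve $\alpha_{x,u}$ shows that $x\notin M_1$. ∎

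The next result shows that nonclosed forms are essential in Theorem 1.2 b).

**3.2. Proposition.** *For a polynomial problem with closed forms, every $M_k$, $k\geq 1$, is semialgebraic.*

**Proof.** Write $\omega^i=d\phi^i$, and let $Z_x$ be the set on which $f<f(x)$ and $\phi^i\ge\phi^i(x)$ for all $i$. We claim that $x\notin M_k$ iff there is a polynomial curve $\beta$ of degree at most $k$ with
$$\beta(0)=x,\qquad\beta'(0)\ne0,\qquad\liminf_{s\to0+}s^{-k}\operatorname{dist}(\beta(s),Z_x)=0.$$
This condition is semialgebraic. For necessity, take the Taylor polynomial of a curve along which minimality fails.

Conversely, the lower limit of a semialgebraic function of $s$ is a limit. Semialgebraic choice [1] gives points $\alpha(s)\in Z_x$ with $\alpha(s)-\beta(s)=o(s^k)$. The Puiseux expansion of this difference has only exponents greater than $k$, so $\alpha\in\Gamma_k(x)$. ∎

## 4 Pfaff inequalities associated to an open set

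An open set is *effectively open* if it is the union of a recursively enumerable family of open boxes with rational vertices. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [6]: every recursively enumerable subset of $\mathbf N^l$ is the projection of the set of zeros in $\mathbf N^m$ of a polynomial with integer coefficients, for some $m\ge l$.

We also need a coding of subsets of $\mathbf N$ by real numbers. For $i\in\mathbf N$, let $Y_i$ be the open set of all $\kappa\in\mathbf R$ such that the fractional part of $4^i\kappa$ lies in $(1/4,3/4)$. For $E\subset\mathbf N$, put $\kappa(E)=\sum_{i\in E}2\cdot4^{-i-1}$. Then
$$\kappa(E)\in Y_i\iff i\in E.\tag{1}$$

**4.1. Lemma.** *Let $U\subset\mathbf R^\nu$ be open. There is a polynomial $P(u,\sigma,a)\ge0$ in $u\in\mathbf R^\nu$, $\sigma\in\mathbf R$ and $a=(a_0,\dots,a_m)$ with the following properties.*

*i) For each $u\in U$ there is $a\in\{\pi\}\times\mathbf N^m$ with $P(u,0,a)<1/2$.*

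*ii) If $P\le2$ and $\sigma\ne0$, then $1<a_0<5$ and $|a|\le2|\sigma|^{-1/4}$.*

*iii) Let $u$ range over a bounded set, and let $\sigma\ne0$ be sufficiently small, depending on this set. If $P\le2$ and $a_1,\dots,a_m$ are within $|\sigma|$ of $\mathbf N$, then $U$ contains the closed ball with centre $u$ and radius $|\sigma|^{1/2}$.*

*If $U$ is effectively open, then $P$ can be chosen with rational coefficients.*

**Proof.** Suppose first that $U$ is effectively open. Put $\Delta(a)=(a_2-a_3,\dots,a_{2\nu}-a_{2\nu+1})$. Consider the tuples $\mathbf n=(n_1,\dots,n_{2\nu+1})$ of natural numbers such that $n_1\ge1$ and
$$\{u'\mid |n_1u'-\Delta(\mathbf n)|\le3\sqrt\nu\}\subset U.$$
They form a recursively enumerable set, since one can search for a finite cover of this compact ball by the enumerated boxes. Let $W(n_1,\dots,n_m)$ be an integer polynomial representing this set. With $d=\max(4,\deg W)$, put
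$$P=\frac{|a_1u-\Delta(a)|^2}{2\nu}+8W(a_1,\dots,a_m)^2+(a_0-3)^2+\sigma^2(1+|a|^2)^d.$$

For i), take $n_1$ large, let $\Delta(\mathbf n)$ be a lattice point nearest to $n_1u$, and complete $\mathbf n$ to a zero of $W$. Then $P(u,0,a)\le1/8+(\pi-3)^2$. Property ii) follows from the last two terms of $P$.

For iii), round $a_1,\dots,a_m$ to natural numbers $n_1,\dots,n_m$. This changes $W$ by
$$O\big(|\sigma|(1+|a|^2)^{(d-1)/2}\big)=O(|\sigma|^{1/d}).$$
Since $|W(a_1,\dots,a_m)|\le1/2$, the integer $W(n_1,\dots,n_m)$ is zero. Moreover, $|u'-u|\le|\sigma|^{1/2}$ implies
$$|n_1u'-\Delta(\mathbf n)|\le2\sqrt\nu+O(|\sigma|^{1/4})\le3\sqrt\nu.$$
Hence $u'\in U$.

For general $U$, enumerate the rational open boxes $B_i\subset\mathbf R^\nu$ recursively. Apply the first case to the effectively open set $\bigcup_iB_i\times Y_i$. By (1), its section at $\kappa(\{i\mid B_i\subset U\})$ is $U$. It remains to substitute this number for the last component of $u$. ∎

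Now fix $p\ge2$, $K\ge1$ and an open set
$$U\subset\{u=(t,y,z)\in\mathbf R\times\mathbf R\times\mathbf R^{p-1}\mid t>|y|\},$$
and let $P$ be given by Lemma 4.1. From now on the points of $\mathbf R^n$ are written $(x,w,z)$, where $w\in\mathbf R$, $z=(z_2,\dots,z_p)$, and
$$x=(t,y,\sigma,b_0,\dots,b_m,\xi,\eta,e_0,\dots,e_{m+1},q,\bar q,v,h).$$
Put $L=9K+1$, and use the abbreviations
$$\rho=|x|^2,\qquad r=\sigma^L,\qquad\theta=w/r^2,\qquad a_j=b_j^2/\sigma^2,$$
$$\ell_0=2+a_0,\qquad\ell_j=2+a_0a_j\ \ (1\le j\le m),\qquad\ell_{m+1}=2,\qquad\ell=\sum_{j=0}^{m+1}\ell_j .$$
Define
$$
\begin{aligned}
H_1&=\xi^2+\eta^2-r^2,\qquad H_2=q^2+\bar q^2-r^2,\\
H_{3,j}&=r^\mu\big(\eta-e_j(\theta-\ell_j)\big),\qquad 0\le j\le m+1,\\
H_4&=r^\mu q\,(\theta-\ell),\\
H_5&=r^\mu q\,\big(P(u,\sigma,a)+v^2/r^2-1\big).
\end{aligned}
$$
Here $\mu\in\mathbf N$ is so large that $H_{3,j},H_4,H_5$ are polynomials divisible by $\sigma$. Choose an integer $J$ with $N=4J+2\ge6(\mu+4)$, and put
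$$H_0=\sigma^{L-4}w^J,\qquad G=N(1+q^N)\sum H^2,$$
where the sum runs over all the polynomials $H$ just defined. Note that $H_0^2=\sigma^{-8}r^N\theta^{2J}$ when $\sigma\neq0$.

The *problem associated to $U$* has the function $f=z_p$ and the forms
$$
\begin{aligned}
\omega^1&=dw-\xi\,d\eta+\eta\,d\xi,\qquad\qquad\omega^i=dz_i\quad(1<i<p),\\
\omega^p&=dz_p+d(q^N)-h^2(d\rho+w\,dt)-G\,d(\rho^2)-(1-\rho^2)\sum_{i<p}\omega^i .
\end{aligned}
$$
These forms are independent everywhere, since their coefficients with respect to $dw,dz_2,\dots,dz_p$ form a triangular matrix with unit diagonal. Put $S=g^1+\dots+g^{p-1}$. Along any $C^1$ curve, integration by parts gives
$$z_p(s)-z_p(0)=g^p+(1-\rho^2)S-\big[q^N\big]_0^s+\int_0^sh^2(d\rho+w\,dt)+\int_0^s(G+S)\,d(\rho^2).\tag{2}$$

The idea is the following. A regular curve leaving $x=0$ has $\rho$ increasing, so only the term $q^N$ can lower $f$. This gain is lost unless all the $H$ nearly vanish. In that case $\theta$ measures the angle of $(\xi,\eta)$, and the $H_{3,j}$ test whether $a_1,\dots,a_m$ are integers. The term $H_0$ forces the test to be so fast that the $a_j$ hardly change during it.

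**4.2. Lemma.** *A point with $(x,w)\ne(0,0)$ belongs to no $M_k$.*

**Proof.** In each case we prescribe a smooth regular motion of some coordinates, determine $z_p$ by the differential equation $\omega^p=0$, and keep the other coordinates fixed. The resulting curves are admissible, and we apply (2).

*Case 1:* $h\ne0$. Multiply $h$ by $1-s$. Then $\rho'<0$, so $z_p'(0)<0$.

*Case 2:* $h=0$, and some component of $x$ other than $q$ is nonzero. Multiply all components of $x$ except $q$ by $1-s$, and add $\beta(s)=e^{-1/s}\sin^2(1/s)$ to $w$. Then $S=g^1=\beta$ and $(\rho^2)'<0$. At every small positive zero of $\beta$,
$$z_p(s)-z_p(0)=\int_0^s(G+\beta)\,d(\rho^2)<0.$$

*Case 3:* $q$ is the only nonzero component of $x$. Multiply $q$ by $1-s$. Since $H_2=q^2$ and $N\ge8$,
$$z_p'(0)=Nq^N-4q^4G\le Nq^N-4N(1+q^N)q^8<0.$$

*Case 4:* $x=0$ and $w\ne0$. Take $h=s$ and $t=-ws$. Then $z_p(s)-z_p(0)=-w^2s^3/3+O(s^4)$. ∎

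**4.3. Lemma.** *Let $\alpha\in\Gamma_1(0,0,c)$ satisfy $z_p(T)<c_p$ for a sequence of times $T\to0$. Then $t'(0)>0$, and $(t(T),y(T),c)\in U$ for all small $T$ in this sequence.*

**Proof.** All constants below may depend on $\alpha$, but not on $T$.

*Step 1: the polynomials $H$ are small.* By (2), $z_p'(0)=\sum_i(g^i)'(0)$. The left side is nonpositive and each term on the right is nonnegative. Hence $w'(0)=0$ and $z'(0)=0$, and regularity gives $x'(0)\ne0$.

For small $s$ we therefore have $\rho<1$, $0\le S\le1$, $\rho'+wt'\ge C^{-1}s$ and $(\rho^2)'\ge C^{-1}s^3$. Put $\delta=|q(T)|$. Then (2) shows that $\delta>0$ and
$$|z_p(T)-c_p|\le\delta^N,\qquad\int_0^T\Big(\sum H^2+S^2+h^2\Big)s^3\,ds\le C\delta^N.\tag{3}$$

Suppose that $\psi$ has Lipschitz constant $C_1$, $\psi(0)=0$, and $\max_{[0,T]}|\psi|=A$. On the interval of length $A/(2C_1)$ ending at a maximum point, we have $|\psi|\ge A/2$ and $s\ge A/(2C_1)$. Thus $A^6\le C\int_0^T\psi^2s^3ds$. By (3), it follows that
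$$S,\ h\text{ and all the }H\text{ are }O(\delta^{\mu+4})\text{ on }[0,T].\tag{4}$$

Put $\varepsilon=|\sigma(T)|=O(T)$. The estimate for $H_2(T)$ gives $\delta\le2\varepsilon^L$, and in particular $\varepsilon>0$. Dividing $H_4$ and $H_5$ by $r^\mu q$, we obtain
$$\theta=\ell+O(\varepsilon^{3L}),\qquad P+v^2/r^2\le2\qquad\text{at time }T.\tag{5}$$
By Lemma 4.1 ii), $1<a_0(T)<5$, and the numbers $a_j(T)$, $\ell_j(T)$, $\theta(T)$ are $O(\varepsilon^{-1/4})$.

*Step 2: the test is fast.* On $I=[T-\varepsilon^3,T]$ we have
$$s\ge C^{-1}\varepsilon,\qquad|\sigma|=\varepsilon+O(\varepsilon^3),\qquad b_j=O(\varepsilon^{7/8}).$$
Hence $a_j'=O(\varepsilon^{-5/4})$ on $I$. So each $a_j$ varies there by $O(\varepsilon^{7/4})$, and each $\ell_j$ by $O(\varepsilon^{3/2})$.

If $\theta\ge1$ throughout $I$, then
$$\int_IH_0^2s^3ds\ge C^{-1}\varepsilon^{LN-8}\varepsilon^6.$$
For small $T$ this contradicts (3), because $\delta^N=O(\varepsilon^{LN})$. Since $\theta(T)>3$, there is a subinterval $I'\subset I$ on which $\theta$ goes from $1$ to $\theta(T)$ and stays between these two values.

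*Step 3: the numbers $a_1(T),\dots,a_m(T)$ are almost integers.* On $I'$ we have $\xi^2+\eta^2=r^2+O(\varepsilon^{4L})$, so $(\xi,\eta)$ has a $C^1$ polar angle $\varphi$. Put
$$\tilde\theta=(w-g^1)/r^2=\theta+O(\varepsilon^{2L}).$$
Since $(w-g^1)'=\xi\eta'-\eta\xi'=O(\varepsilon^L)$, we find
$$\varphi'=\frac{(w-g^1)'}{r^2}+O(\varepsilon^L)=\tilde\theta'+2L\tilde\theta\,\frac{\sigma'}{\sigma}+O(\varepsilon^L)=\tilde\theta'+O(\varepsilon^{-5/4}).$$
Thus $\varphi-\theta$ is constant on $I'$ up to $O(\varepsilon^{7/4})$.

Each function $\theta-\ell_j$ is negative at the beginning of $I'$. It is positive at the end, by (5) and the inequality $\ell\ge\ell_j+2$. At one of its zeros, the estimate (4) for $H_{3,j}$ gives $\eta=O(\varepsilon^{4L})$, so $\varphi$ is within $O(\varepsilon^{3L})$ of $\pi\mathbf Z$. Comparing the zeros for $j$ and for $m+1$, we get
$$\operatorname{dist}(\ell_j(T)-2,\pi\mathbf Z)=O(\varepsilon^{3/2}).$$
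For $j=0$ this means $a_0(T)=\pi+O(\varepsilon^{3/2})$. For $1\le j\le m$ it then gives $\operatorname{dist}(a_j(T),\mathbf N)=O(\varepsilon^{5/4})$, which is at most $\varepsilon$ for small $T$.

*Step 4: conclusion.* By Lemma 4.1 iii), $U$ contains the closed ball of radius $\varepsilon^{1/2}$ about $(t(T),y(T),z(T))$. Since $|z(T)-c|\le S(T)+\delta^N<\varepsilon^{1/2}$, we have $(t(T),y(T),c)\in U$.

The inclusion $U\subset\{t>|y|\}$ also gives $t(T)>\varepsilon^{1/2}$ and $|y(T)|<t(T)$. By (4) and (5), the coordinates $\xi,\eta,q,\bar q,v,h$ are $O(\varepsilon^L)$ at time $T$. So are the $e_j$, because $\theta(T)-\ell_j(T)\ge1$. Finally, $\sigma$ and the $b_j$ are $O(\varepsilon^{7/8})$. Hence $|x(T)|\le2t(T)$ for small $T$, and $t'(0)\ge|x'(0)|/2>0$. ∎

Say that a function $y:[0,1]\to\mathbf R$ with $y(0)=0$ *meets $U$ over $c$* if $(T,y(T),c)\in U$ for arbitrarily small $T>0$.

**4.4. Lemma.** *Let $1\le k\le K$. If a $C^k$ function meets $U$ over $c$, then $(0,0,c)\notin M_k$.*

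**Proof.** Start with the curve $t=s$, $y=y(s)$, $z=c$, with all other coordinates zero. All the forms vanish along it. Fix $T\in(0,1)$ with $(T,y(T),c)\in U$. We first construct a small perturbation near $T$ for which $z_p(T)<c_p$.

Choose $a\in\{\pi\}\times\mathbf N^m$ by Lemma 4.1 i). This fixes the numbers $\ell_j\in2+\pi\mathbf N$ and $\ell$. On a small open interval $I\ni T$ we have $P(s,y(s),c,\varepsilon,a)\le3/4$ for all small $\varepsilon>0$.

Choose $\chi\in C_c^\infty(I)$ equal to $1$ near $T$. Choose $\Theta,\Psi\in C_c^\infty(-1,1)$ with $\Psi(0)=\pi/2$ and with $\Theta=\ell$ on the support of $\Psi$. Put
$$\theta(s)=\Theta\big((s-T)/\varepsilon^9\big),\qquad\psi(s)=\Psi\big((s-T)/\varepsilon^9\big).$$
On $I$ define, with $r=\sigma^L$ as before,
$$
\begin{gathered}
\sigma=\varepsilon\chi,\qquad b_j=\sigma\sqrt{a_j},\qquad w=r^2\theta,\qquad h=0,\\
\xi=r\cos(\theta-2),\qquad\eta=r\sin(\theta-2),\qquad e_j=r\,\frac{\sin(\theta-2)}{\theta-\ell_j},\\
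q=r\sin\psi,\qquad\bar q=r\cos\psi,\qquad v=r\sqrt{1-P(s,y(s),c,\varepsilon,a)} .
\end{gathered}
$$
The quotient defining $e_j$ is an entire function of $\theta$, because $\ell_j-2\in\pi\mathbf Z$. All these coordinates have compact support in $I$, and their $C^k$ norms are $O(\varepsilon+\varepsilon^{L-9k})=O(\varepsilon)$.

For small $\varepsilon$, the function $r$ is constant near the support of $\theta$. Hence $\xi\,d\eta-\eta\,d\xi=r^2d\theta=dw$, that is, $\omega^1=0$. Keep $z_i=c_i$ for $i<p$, and determine $z_p$ by $\omega^p=0$ and $z_p(0)=c_p$. For $Z=z_p-c_p+q^N$, this equation reads $Z'=G\,(\rho^2)'$, with $Z(0)=0$.

By construction, $H_1,H_2,H_{3,j},H_4$ vanish. As long as $|Z|\le1$, we have $|H_5|\le C|z_p-c_p|$, and consequently
$$|Z'|\le C\big(H_0^2+|Z|+\varepsilon^{2LN}\big).$$
Also $\int H_0^2\,ds=O(\varepsilon^{LN-8}\varepsilon^9)$. By Gronwall's inequality, the solution exists on $[0,T]$ and $Z=O(\varepsilon^{LN+1})$. Since $q(T)=\varepsilon^L$, for small $\varepsilon$ we obtain
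$$z_p(T)-c_p=-\varepsilon^{LN}+O(\varepsilon^{LN+1})<0.$$

The solution $z_p$ depends continuously on $(x,w)\in C^1[0,T]$. So this inequality survives sufficiently small further perturbations of $(x,w)$.

Now choose such perturbations successively at times $T_1>T_2>\dots\to0$, with disjoint supports. Let the $j$-th one have $C^k$ norm at most $2^{-j}$, and take the later ones so small that their sum preserves the inequality at $T_j$. Add all of them to the initial $(x,w)$ and solve $\omega^p=0$ for $z_p$. The result is a regular $C^k$ curve along which all the forms vanish, and $z_p(T_j)<c_p$ for every $j$. ∎

**4.5. Theorem.** *For the problem associated to $U$ and for $1\le k\le K$,*
$$M_k=\{(0,0,c)\mid\text{no }C^k\text{ function meets }U\text{ over }c\}.$$
*If $U$ is effectively open, the problem can be chosen with rational coefficients.*

**Proof.** Lemmas 4.2 and 4.4 give the inclusion $\subset$. Conversely, suppose that minimality fails along $\alpha\in\Gamma_k(0,0,c)$. By Lemma 4.3, $t'(0)>0$, so along $\alpha$ the coordinate $y$ is initially a $C^k$ function of $t$. Extend this function to $[0,1]$. By the same lemma, it meets $U$ over $c$. The last assertion follows from Lemma 4.1. ∎

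## 5 Minimum sets prescribed in advance

Let $A_1\subset\dots\subset A_K$ be as in Theorem 1.2 b). Write
$$\mathbf R^{p-1}\setminus A_1=\bigcap_{i\geq 1}O_i,$$
where the sets $O_i$ are open and decreasing.

Below, $F$ denotes a nonempty finite set of positive integers. For each $k$ there are open sets $O_{k,F}\subset\mathbf R^{p-1}$ with two properties:

(A) if $c\notin A_k$, there is an infinite set $E$ of positive integers such that $c\in O_{k,F}$ for all initial segments $F$ of $E$;

(B) if $c\in O_{k,F}$ for infinitely many initial segments $F$ of some infinite set, then $c\notin A_k$.

Indeed, the infinite sets of positive integers form a copy of the Baire space. The complement of $A_k$, if nonempty, is the image of this space under a continuous map [5, §14]. Let $O_{k,F}$ be the open $1/|F|$-neighbourhood of the image of the sets beginning with $F$. If the complement is empty, take $O_{k,F}=\emptyset$.

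We store the set $E$ in the slope of a curve. Put
$$\gamma_1=\tfrac14,\qquad T_i=\gamma_i^4,\qquad\gamma_{i+1}=T_i^{K+2},\qquad\lambda(E)=\sum_{i\in E}\gamma_i .$$
The numbers $\lambda(E)$, for all finite or infinite $E$, form a compact subset of $[0,1/2]$. Moreover,
$$|\lambda(E)-\lambda(E')|\ \begin{cases}\le2T_i^{K+2}&\text{if }E\cap[1,i]=E'\cap[1,i],\\ \ge\gamma_i/2&\text{otherwise.}\end{cases}\tag{6}$$

For $i=\max F$, let $B_{k,F}$ be the open square in the $(t,y)$-plane with half-side $T_i^{K+1}$ and centre
$$\big(T_i,\ \lambda(F)T_i+T_i^{k+1/2}\big).$$
It has rational vertices and lies in $\{t>|y|\}$. Define
$$U=\bigcup_{k=1}^K\bigcup_FB_{k,F}\times\big(O_{k,F}\cap O_{\max F}\big).\tag{7}$$

**5.1. Lemma.** *Let $1\le j\le K$. Some $C^j$ function meets $U$ over $c$ iff $c\notin A_j$.*

**Proof.** Let $c\notin A_j$. Then $c\notin A_1$, so $c$ lies in every $O_i$. Choose $E$ by (A), with $k=j$, and take the $C^j$ function
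$$y(t)=\lambda(E)t+t^{j+1/2}.$$
By (6), $(T_i,y(T_i))\in B_{j,E\cap[1,i]}$ for every $i\in E$. So $y$ meets $U$ over $c$.

Conversely, suppose that a $C^j$ function $y$ meets $U$ over $c$. Only finitely many squares have a given value of $\max F$. Hence there are a fixed $k$, infinitely many indices $i$, and sets $F_i$ with $\max F_i=i$, such that the graph of $y$ intersects $B_{k,F_i}$ and $c\in O_{k,F_i}\cap O_i$. In particular $c\notin A_1$, which settles the case $j=1$.

Let $j\ge2$. Since $y$ is Lipschitz, along these indices we have
$$y(T_i)=\lambda(F_i)T_i+T_i^{k+1/2}+O(T_i^{K+1}).\tag{8}$$
On the other hand, $y(T_i)=y'(0)T_i+O(T_i^2)$. Hence $y'(0)=\lambda(F_i)+O(\gamma_i^2)$.

By compactness, $y'(0)=\lambda(E)$ for some $E$. By (6), $F_i=E\cap[1,i]$ for all large $i$ under consideration. So $E$ is infinite, and (B) gives $c\notin A_k$.

Finally, (6) and (8) give
$$y(T_i)-y'(0)T_i=T_i^{k+1/2}(1+o(1)).$$
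If $j>k$, the function $y(t)-y'(0)t$ is a polynomial of degree at most $k$ plus $O(t^{k+1})$, and this relation is impossible. Therefore $j\le k$, and $c\notin A_j$ because $A_j\subset A_k$. ∎

**Proof of Theorem 1.2.** Part a) follows from Theorems 2.2 and 3.1. For b), apply Theorem 4.5 to the set (7) and use Lemma 5.1. ∎

**5.2. Corollary.** *There is a polynomial problem with rational coefficients, a linear function $f$ and two Pfaff inequalities, for which $M_1=\emptyset$ and $M_2$ is not a Borel set.*

**Proof.** Take $p=K=2$, $A_1=\emptyset$ and $O_i=O_{1,F}=\mathbf R$. Choose a recursive bijection $\iota$ from the sets $F$ onto $\mathbf N$. Let $O_{2,F}$ be the intersection of the sets $Y_{\iota(F')}$ over all nonempty initial segments $F'$ of $F$.

Let $X$ be the set of all $c$ which belong to $O_{2,F}$ for all initial segments $F$ of some infinite set. Then $X$ is a Souslin set, and (A), (B) hold for $A_2=\mathbf R\setminus X$. The set (7) is effectively open. So Theorem 4.5 and Lemma 5.1 give a problem with rational coefficients, $M_1=\emptyset$ and $M_2=\{0\}\times A_2$.

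Identify the sets $F$ with finite increasing sequences. For a tree $\mathcal T$ of such sequences, (1) shows that $\kappa(\{\iota(F)\mid F\in\mathcal T\})$ lies in $X$ iff $\mathcal T$ has an infinite branch. This number depends continuously on $\mathcal T$. The trees with an infinite branch form a non-Borel set [5, §27], so $X$ is not Borel. ∎

**Remark.** The multiplier rule and the second order condition of [11] are semialgebraic conditions on the derivatives of the data at a point. Any condition built from such conditions, of any orders, by negations and countable conjunctions defines a Borel set of points. By Corollary 5.2, no condition of this kind is both necessary and sufficient for a minimum along regular $C^2$ curves.

The finiteness of the set of minimum values also fails. Recall that a $\mathbf\Sigma^1_2$ subset of $\mathbf R$ is a continuous image of a coanalytic set or, equivalently, the projection of a coanalytic subset of $\mathbf R^2$ [5].

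**5.3. Corollary.** *The sets $f(M_2)$ of minimum values of polynomial problems are exactly the $\mathbf\Sigma^1_2$ subsets of $\mathbf R$, and three inequalities suffice to obtain them all. Consequently, if ZFC is consistent, it neither proves nor refutes that all these sets are Lebesgue measurable.*

**Proof.** Use Theorem 1.2 a), and Theorem 1.2 b) with $p=3$, $K=2$ and $A_1=\emptyset$. The axiom of constructibility gives a nonmeasurable $\mathbf\Sigma^1_2$ set. Martin's axiom with the negation of the continuum hypothesis implies that all $\mathbf\Sigma^1_2$ sets are measurable. Both assumptions are consistent relative to ZFC; see [4], [9]. ∎

**Remark.** Theorem 1.2 b) requires $p\ge2$ and $K<\infty$, and we have not estimated the dimension or the degrees. We do not know whether a single polynomial Pfaff inequality can produce a non-Borel minimum set.
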